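# Terminal Control of Second-Order Mean-Field Schrödinger Bridges: A Sharp One-Third Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When inertial agents are steered to a prescribed spatial density with their velocities left free, the optimality conditions of Eldesoukey et al. say that a sufficiently regular optimal control is zero at the terminal time. We determine how far this conclusion extends and how strong it can be made. We treat every globally Lipschitz interaction and every minimizer with finite cost and finite second moment. The control tends to zero in mean square if and only if the square root of the target density has $L^2$ modulus of continuity $o(r^{1/3})$. We exhibit a positive $1/3$-Hölder target for which the control does not tend to zero even in probability, and $\alpha$-Hölder targets, $\alpha<1/3$, for which its mean square diverges. We also prove that no amount of smoothness makes the $L^2$ norm of a nonzero optimal control vanish faster than linearly. The threshold follows from a law that identifies the terminal control energy, up to an explicit error, with the entropy that the target gains under Gaussian smoothing.

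## I. INTRODUCTION

A swarm is often asked to reach a spatial configuration, with no requirement on its arrival velocities. Eldesoukey, Haider, Napolitano, Chen, and Halder [1] formulate this task as a mean-field Schrödinger bridge in which only the position densities $q_0$ and $q_T$ are prescribed. They single out one feature of the solution: the optimal control satisfies $u_T=0$ [1, Proposition 2]. Their derivation assumes sufficient regularity of the minimizer and the costate, and it gives no rate. Since a control can be changed at one instant at no cost, the content of the statement is that the actuators switch off as $t\uparrow T$.

The aim of this paper is to decide when they switch off, and how fast. Two effects compete. With time $\tau$ left, a change of velocity moves the terminal position only by a factor $\tau$, so late control is inefficient. However, the noise still blurs the terminal position on the scale $\tau^{3/2}$, so finer features of the target must be produced later. For a target of smoothness $\alpha$, this suggests a control of size
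$$\tau\,(\tau^{3/2})^{\alpha-1}=\tau^{(3\alpha-1)/2},$$
whose behavior changes at $\alpha=1/3$. We prove this prediction and its converse for the interacting problem.

**Related works.** Non-interacting bridges with position constraints were studied in [3], [4], and Cucker–Smale and Morse interactions in [2]. The closest endpoint estimate we know is [4, Theorem 1.6]. For non-interacting Langevin dynamics, it gives an upper bound of order $\tau^{-3}$ on the Fisher information of the bridge. The recent work [5] treats a non-cooperative kinetic problem with full phase-space marginals. None of these works characterizes the terminal behavior of the control.

For a given linear parabolic equation, the link between gradient blow-up and fractional smoothness of the terminal datum is known [9]. The exponent $1/3$ is also familiar from kinetic regularization by noise [10]. In our setting, the terminal datum is an unknown Schrödinger potential, and the equation depends on the minimizer.

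We borrow several techniques. Existence and martingale properties of first-order mean-field bridges are in [6], [7], and a first-order version of our linearization is in [8]. Integration by parts along shifts that fix the endpoints comes from the theory of reciprocal processes [11]. The formulas for the derivatives of mutual information in time and in noise level come from [12], [13].

**Contributions.** Let $\mathcal E(\tau)$ be the control energy spent in $[T-\tau,T]$. For every globally Lipschitz interaction and every minimizer with finite cost and finite second moment, we prove the following.

1. *Lower bound* (Theorem 1). $\mathcal E(\tau)$ is at least an explicit constant times $(\tau/T)^3\mathcal E(T)$.
2. *Energy law* (Theorem 2). Up to an explicit error, $\mathcal E(\tau)$ is the entropy gained by $q_T$ under Gaussian smoothing of variance $\sigma^2\tau^3/3$, where $\sigma$ is the noise intensity.
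3. *Threshold* (Theorem 3). The control vanishes in mean square exactly when $\sqrt{q_T}$ has $L^2$ modulus $o(r^{1/3})$.
4. *Counterexamples* (Theorem 4). For explicit positive Hölder targets, minimizers exist and the control does not vanish.

The interaction need not be small, symmetric, or differentiable, and the minimizer need not be unique.

**Organization.** Section II states the problem. Section III relates the control to a score and proves the lower bound. Section IV proves the energy law and the threshold. Section V gives the examples.

## II. MAIN PROBLEM

### A. Setting

Fix $\sigma,T>0$, an $L$-Lipschitz kernel $\Psi:\mathbb R^{2d}\to\mathbb R^d$, a probability measure $\gamma_0$ on $\mathbb R^{2d}$, and densities $q_0,q_T$ on $\mathbb R^d$. Let $\Omega$ be the space of continuous paths $Z=(X,V)$ on $[0,T]$ with $\dot X=V$, and let $(\mathcal F_t)$ be its canonical filtration. For a law $P$ on $\Omega$, put $b_t[P](z)=\mathbb E_P\Psi(z-Z_t)$. Let $\Gamma(P)$ be the law of
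$$dX_t=V_t\,dt,\qquad dV_t=b_t[P](Z_t)\,dt+\sigma\,dB_t,\qquad Z_0\sim\gamma_0. \tag{1}$$

Call $P$ *admissible* if $\mathbb E_P\sup_t|Z_t|^2<\infty$, $X_0\sim q_0$, and $X_T\sim q_T$. A *bridge* is a minimizer of $\mathrm{KL}(P,\Gamma(P))$ over admissible laws, with finite value.

The problem is also written in [1] in terms of feedback controls for a Vlasov–Fokker–Planck equation. By the superposition principle [14], a feedback solution with finite cost and finite second moments is the marginal flow of an admissible law with the same cost. Conversely, conditioning a control on the current state preserves the marginals and does not increase the cost. Our results therefore cover these feedback minimizers.

### B. Problem Formalism

Fix a bridge $P^\star$, and write $b=b[P^\star]$ and $\Gamma=\Gamma(P^\star)$. Unless stated otherwise, $Z$ has law $P^\star$, and $\|\cdot\|$ is the $L^2$ norm of a random vector. By (G) below,
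$$dV_t=(b_t(Z_t)+u_t)\,dt+\sigma\,dW_t$$
for a Brownian motion $W$ and an adapted control $u$. We write $\tau=T-t$. Statements about $u_t$ are understood outside a null set of times. Define
$$\mathcal E(\tau)=\frac1{2\sigma^2}\int_{T-\tau}^T\|u_s\|^2ds,\qquad a_\tau=\frac{\sigma^2\tau^3}{3}. \tag{2}$$

For a function $f$ on $\mathbb R^d$, let $f^a=f*\mathcal N(0,aI_d)$, and abbreviate $q^a=(q_T)^a$. We measure the roughness of the target by
$$I(a)=\int\frac{|\nabla q^a|^2}{q^a}\,dx,\qquad D(a)=\frac12\int_0^aI(a')\,da', \tag{3}$$
and by
$$m(r)=\sup_{|y|\le r}\Big(\int\big(\sqrt{q_T(x+y)}-\sqrt{q_T(x)}\big)^2dx\Big)^{1/2}. \tag{4}$$
By de Bruijn's identity, $D(a)$ is the differential entropy of $q^a$ minus that of $q_T$. The problem is to describe $u_t$, as $t\uparrow T$, in terms of these quantities.

We use three standard facts. Here $\mathrm{MI}$ denotes mutual information.

**(G) Girsanov and innovation theorems** [15], [16]. Let $P$ have initial law $p_0$. Then $\mathrm{KL}(P,\Gamma)<\infty$ if and only if $\mathrm{KL}(p_0,\gamma_0)<\infty$ and $P$ solves the equation of $\Gamma$ with an added adapted control $u^P$ of finite energy. The relative entropy on $\mathcal F_t$ is then
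$$\mathrm{KL}(p_0,\gamma_0)+\frac1{2\sigma^2}\int_0^t\mathbb E_P|u_s^P|^2ds. \tag{5}$$
If a process is driven by a finite-energy control adapted to a larger filtration, the control of its law is the conditional expectation given the past of the process.

**(B) De Bruijn's identity** [13], [17]. If $\mathbb E|U|^2<\infty$ and $\xi$ is an independent standard Gaussian vector, then
$$\mathrm{MI}(\xi;U+\sqrt a\,\xi)=\frac12\int_0^a\frac{\|\mathbb E[\xi\mid U+\sqrt{a'}\xi]\|^2}{a'}\,da'. \tag{6}$$
The integrand is the Fisher information of $U+\sqrt{a'}\xi$, which is continuous and nonincreasing in $a'>0$. In particular, $D(a)=\mathrm{MI}(\xi;X_T+\sqrt a\,\xi)$.

**(E) Entropy inequality.** We have $\mathbb E_\mu f\le\mathrm{KL}(\mu,\nu)+\log\mathbb E_\nu e^f$. For standard Gaussian $\nu$, Gaussian concentration then gives
$$|\mathbb E_\mu f-\mathbb E_\nu f|\le\mathrm{Lip}(f)\sqrt{2\,\mathrm{KL}(\mu,\nu)}. \tag{7}$$

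Constants $C$ depend only on $d,\sigma,T,L$ and an upper bound for $\mathcal E(T)$. Constants implicit in $O(\cdot)$ and $\asymp$ may also depend on the other fixed data.

## III. STRUCTURE OF THE CONTROL

We first remove the nonconvexity. Define
$$h_t(z)=-\sigma^{-2}\,\mathbb E\langle\Psi(Z_t-z),u_t\rangle,\qquad H=\int_0^Th_t(Z_t)\,dt,\qquad \mathcal K(P)=\mathrm{KL}(P,\Gamma)+\mathbb E_PH. \tag{8}$$
The function $h_t$ is the reaction rate of [1]. It is Lipschitz with constant $\sigma^{-2}L\|u_t\|$. The functional $\mathcal K$ is convex.

**Proposition 1 (Linearized Optimality).** *The bridge $P^\star$ minimizes $\mathcal K$ over admissible laws. Moreover, $dP^\star/d\Gamma=G(X_0,X_T)e^{-H}$ holds $\Gamma$-almost surely for some measurable $G\ge0$.*

*Proof.* Let $P$ be admissible with $\mathrm{KL}(P,\Gamma)<\infty$, and put $P_\varepsilon=(1-\varepsilon)P^\star+\varepsilon P$. Then $b[P_\varepsilon]=b+\varepsilon\beta$, where $\beta=b[P]-b$ is bounded because $\Psi$ is Lipschitz. By Girsanov's theorem and Fubini's theorem,
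$$\mathbb E_{P_\varepsilon}\log\frac{d\Gamma(P_\varepsilon)}{d\Gamma}=\frac{\varepsilon}{\sigma^2}\int_0^T\mathbb E\langle\beta_t(Z_t),u_t\rangle dt+O(\varepsilon^2)=-\varepsilon(\mathbb E_PH-\mathbb EH)+O(\varepsilon^2).$$
Convexity of relative entropy gives
$$\mathrm{KL}(P_\varepsilon,\Gamma(P_\varepsilon))\le\mathrm{KL}(P^\star,\Gamma)+\varepsilon\big(\mathcal K(P)-\mathcal K(P^\star)\big)+O(\varepsilon^2).$$
The first assertion follows.

Let $\rho=dP^\star/d\Gamma$, and let $\mathcal G$ be the $\sigma$-field generated by $(X_0,X_T)$. If $\phi$ is bounded and $\mathbb E[\phi\mid\mathcal G]=0$, then $(1+\varepsilon\phi)P^\star$ is admissible for small $|\varepsilon|$. Differentiating $\mathcal K$ gives $\mathbb E[\phi(\log\rho+H)]=0$. Hence $\log\rho+H$ agrees with a $\mathcal G$-measurable function on $\{\rho>0\}$.

It remains to identify this set. Put $\bar\rho=\mathbb E_\Gamma[\rho\mid\mathcal G]$ and
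$$\Xi=\{\rho=0,\ \bar\rho\ge1/n,\ \sup_t|Z_t|\le n\},\qquad \phi=\Gamma(\Xi\mid\mathcal G)/\bar\rho\le n,$$
with $0/0=0$. For small $\varepsilon>0$, the law $(1-\varepsilon\phi)P^\star+\varepsilon\mathbf 1_\Xi\Gamma$ is admissible. It changes $\mathcal K$ by $\Gamma(\Xi)\,\varepsilon\log\varepsilon+O(\varepsilon)$, so $\Gamma(\Xi)=0$. Since $n$ is arbitrary, $\{\rho>0\}=\{\bar\rho>0\}$ up to a $\Gamma$-null set. ∎

We assume no regularity of $G$. Instead, we move paths in directions that leave it unchanged.

A *shift* is a function $k\in H^2([0,T];\mathbb R^d)$ with $k(0)=\dot k(0)=0$. Put $\bar k=(k,\dot k)$, and write $Z+k$ for the path $Z+\bar k$. Let $B$ be the Brownian motion of $\Gamma$, viewed as a function of the path. Define
$$\begin{aligned}\sigma\delta_s^k&=\ddot k_s+b_s(Z_s-\bar k_s)-b_s(Z_s),\\ M_k&=\int_0^T\langle\delta_s^k,dB_s\rangle-\frac12\int_0^T|\delta_s^k|^2ds+H(Z)-H(Z-k).\end{aligned} \tag{9}$$
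The first two terms of $M_k$ are the log-density, with respect to $\Gamma$, of $\Gamma$ shifted by $k$. Consequently,
$$M_k(Z+k)=-M_{-k}(Z),\qquad \mathcal K(P\text{ shifted by }-k)=\mathcal K(P)-\mathbb E_PM_k, \tag{10}$$
for every $P$ with $\mathrm{KL}(P,\Gamma)<\infty$ and finite first moment.

Fix a smooth scalar function $\psi$ with $\psi(0)=\dot\psi(0)=0$ and $\psi=1$ on $[T/2,T]$. A *test function at time $t$* is $F=f(Z_{t_1},\dots,Z_{t_n})$ with $t_i\le t$ and $f\in C_b^1$. These functions are dense in $L^2(\mathcal F_t)$. For scalar $\kappa$, let $\nabla_\kappa F$ be the gradient at $y=0$ of $y\mapsto F(Z+\kappa y)$. Finally, put
$$A(t)=\int_t^T\|u_s\|\,ds\le\sqrt{2\sigma^2\tau\,\mathcal E(\tau)},\qquad\lambda=2\sqrt d\,L(1+T).$$

**Proposition 2 (The Control as a Score).** *There is a martingale $(S_t)_{t<T}$, with each $S_t\in L^2$, such that*
$$\mathbb E\nabla_\psi F=-\mathbb E[FS_t] \tag{11}$$
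*for all test functions at time $t$. For almost every $t$, and almost every $s<t$,*
$$\|u_t-\sigma^2\tau S_t\|\le C\big(\tau+\sqrt{\tau\mathcal E(\tau)}\big), \tag{12}$$
$$\frac{\|u_s\|}{T-s}\le\frac{\|u_t\|}{T-t}+\lambda\Big(\frac{A(s)}{T-s}+\frac{A(t)}{T-t}\Big). \tag{13}$$

*Proof.* Let $\kappa$ be a scalar shift with $\kappa(T)=0$, let $e$ be a unit vector, and put $k=\varepsilon\kappa e$. This shift leaves $G(X_0,X_T)$ unchanged. By Proposition 1, $\mathbb EF(Z+k)=\mathbb E[F\exp M_k]$ for every test function $F$ at time $t$. The identity $\exp M-1=(\exp M+1)\tanh(M/2)$ and (10) give
$$\mathbb EF(Z+k)-\mathbb EF=\mathbb E[F\tanh(M_k/2)]-\mathbb E[F(Z+k)\tanh(M_{-k}/2)].$$

Under $P^\star$ we have $dB=dW+u\,dt/\sigma$, so $\|M_{\pm k}\|=O(\varepsilon)$. Also, $|\tanh y-y|\le y^2$, and $F(Z+k)-F=O(\varepsilon)$ uniformly. The right-hand side is therefore $\frac12\mathbb E[F(M_k-M_{-k})]+O(\varepsilon^2)$.

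Insert (9). The $dW$ integral over $[t,T]$ is orthogonal to $F$. Using the Lipschitz bounds for $b$ and $h$, dividing by $\varepsilon$, and letting $\varepsilon\downarrow0$, we obtain
$$\begin{aligned}&\Big|\Big\langle e,\ \mathbb E\nabla_\kappa F-\sigma^{-2}\,\mathbb E\Big[F\int_0^T\ddot\kappa_su_s\,ds\Big]\Big\rangle\Big|\\&\qquad\le\|F\|\Big[\frac1\sigma\Big(\int_0^t(|\ddot\kappa_s|+L|\bar\kappa_s|)^2ds\Big)^{1/2}+\frac{2L}{\sigma^2}\int_0^T|\bar\kappa_s|\,\|u_s\|\,ds\Big].\end{aligned} \tag{14}$$

Let $t$ be a Lebesgue point of $s\mapsto u_s\in L^2$. For $0<\varepsilon<\tau$, let $\chi^t$ be the scalar shift with
$$\ddot\chi^t=\frac{\mathbf 1_{[t,t+\varepsilon]}}{\varepsilon(\tau-\varepsilon/2)}.$$
It vanishes on $[0,t]$ and satisfies $\chi^t(T)=1$. As $\varepsilon\downarrow0$, it tends to $s\mapsto(s-t)_+/\tau$, and
$$\int_0^T\ddot\chi^t_su_s\,ds\to\frac{u_t}{\tau}\ \text{ in }L^2,\qquad \limsup\int_0^T|\bar\chi^t_s|\,\|u_s\|\,ds\le\frac{(1+T)A(t)}{\tau}.$$

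Taking $\kappa=\psi-\chi^t$ in (14) yields
$$\Big|\mathbb E\nabla_\psi F+\frac{\mathbb E[Fu_t]}{\sigma^2\tau}\Big|\le C\|F\|\Big(1+\frac{A(t)}\tau\Big).$$
The Riesz theorem gives a unique $S_t\in L^2(\mathcal F_t)$ satisfying (11), and (12) follows. At the remaining times, define $S_t$ by conditioning from a later Lebesgue point. Uniqueness in (11) makes $S$ a martingale.

For (13), take Lebesgue points $s<t$, a test function at time $s$, and $\kappa=\chi^s-\chi^t$. Then $\nabla_\kappa F=0$, and the first error term in (14) vanishes. Applying (14) to each coordinate gives
$$\Big\|\frac{u_s}{T-s}-\frac{\mathbb E[u_t\mid\mathcal F_s]}{T-t}\Big\|\le\lambda\Big(\frac{A(s)}{T-s}+\frac{A(t)}{T-t}\Big).\qquad∎$$

Inequality (13) says that $\|u_t\|/(T-t)$ is nearly nondecreasing. This limits how fast the control can switch off.

**Theorem 1 (Lower Bound).** *Every bridge satisfies, for $0<\tau\le T$,*
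$$\mathcal E(\tau)\ge e^{-6\lambda T}\Big(\frac\tau T\Big)^3\mathcal E(T).$$
*In particular, if $\|u_t\|=o(T-t)$, then $u=0$ on the whole horizon.*

*Proof.* Put $\nu(s)=\|u_s\|/(T-s)$. For $s<t$, we have $A(s)/(T-s)\le A(t)/(T-t)+\int_s^t\nu$. Thus (13) and Gronwall's inequality give
$$(T-t)\operatorname*{ess\,sup}_{s<t}\nu(s)\le e^{\lambda T}\big(\|u_t\|+2\lambda A(t)\big).$$
Fix $\tau<T$, and let $\nu_*$ be the essential supremum of $\nu$ on $[0,T-\tau]$. Taking $L^2(dt)$ norms over $[T-\tau,T]$ gives
$$\nu_*^2\,\tau^3/3\le e^{2\lambda T}(1+2\lambda T)^2\,2\sigma^2\mathcal E(\tau)\le e^{6\lambda T}\,2\sigma^2\mathcal E(\tau).$$
On the other hand, $2\sigma^2(\mathcal E(T)-\mathcal E(\tau))\le\nu_*^2(T^3-\tau^3)/3$. Combining the two inequalities proves the claim. ∎

Equality is attained when $\Psi=0$. Take $\gamma_0$ and $q_0$ standard Gaussian, and let $q_T$ be a translate of the uncontrolled terminal density. The bridge tilts the prior by the exponential of a linear function of $(X_0,X_T)$, so $u_t$ is a constant vector times $T-t$.

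## IV. TERMINAL ENERGY AND THE THRESHOLD

We now compute the size of the score. Put
$$\Sigma(a_\tau)=\|S_{T-\tau}\|^2,\qquad R(a)=\frac12\int_0^a\Sigma(a')\,da',\qquad\epsilon(\tau)=\tau^{3/2}+\tau\sqrt{\mathcal E(\tau)}. \tag{15}$$
The function $\Sigma$ is nonincreasing because $S$ is a martingale. Since $da_\tau=\sigma^2\tau^2d\tau$, estimate (12) gives
$$\big|\sqrt{\mathcal E(\tau)}-\sqrt{R(a_\tau)}\big|\le C\epsilon(\tau). \tag{16}$$

To compare $R$ with $D$, we shift the path by a random amount and ask how much of the shift can be detected. Let $\xi$ be a standard Gaussian vector independent of $Z$, and define
$$Z^a=Z+\sqrt a\,\xi\psi,\qquad J(t,a)=\mathrm{MI}\big(\xi;Z^a_{[0,t]}\big).$$

**Proposition 3 (Energy as Information).** *For $0<\tau\le T/2$,*
$$\big|\sqrt{J(T,a_\tau)}-\sqrt{R(a_\tau)}\big|\le C\epsilon(\tau).$$

*Proof.* Let $\Pi_{t,a}$ denote conditional expectation given $Z^a_{[0,t]}$.

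*Dependence on time.* Given $\xi$, the process $Z^a$ starts from $Z_0$ and has control
$$u_s^a=u_s+\sqrt a\,\xi\ddot\psi_s+b_s(Z_s)-b_s(Z_s^a).$$
Its unconditional law has control $\Pi_{s,a}u_s^a$. Mutual information is the mean relative entropy of the conditional laws minus that of their mixture. Hence (5) gives, for $t\le T$,
$$J(t,a)=\frac1{2\sigma^2}\int_0^t\|(1-\Pi_{s,a})u_s^a\|^2ds. \tag{17}$$
For $s\ge T/2$, we have $\|u_s^a-u_s\|\le L\sqrt{ad}$.

*Dependence on the variance.* Let $T/2\le t<T$. Observing $Z^a_{[0,t]}$ is equivalent to observing $X_t+\sqrt a\,\xi$ and the path $\zeta=(Z-\psi X_t)_{[0,t]}$. The pair $(X_t,\zeta)$ is independent of $\xi$.

For a test function $F$ at time $t$, Gaussian integration by parts and (11) give
$$\mathbb E[\xi F(Z^a)]=\sqrt a\,\mathbb E[(\nabla_\psi F)(Z^a)]=-\sqrt a\,\mathbb E[S_tF(Z^a)].$$
Thus $\Pi_{t,a}\xi=-\sqrt a\,\Pi_{t,a}S_t$. Applying (6) conditionally on $\zeta$, we obtain
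$$J(t,a)=\frac12\int_0^a\Phi(t,a')\,da',\qquad\Phi(t,a)=\|\Pi_{t,a}S_t\|^2\le\|S_t\|^2. \tag{18}$$

The conditional Fisher informations in (6) are at most $d/a$. By dominated convergence, $J(t,\cdot)$ is concave and $C^1$ on $(0,\infty)$. By (17), $J$ is continuous in $t$. Pointwise convergence of concave $C^1$ functions to a $C^1$ limit implies locally uniform convergence of their derivatives. Hence $\Phi$ is jointly continuous on $[T/2,T)\times(0,\infty)$.

*Exchanging time for variance.* Let $t=T-\tau$ and $c(s)=a_\tau-a_{T-s}$. Then $c(t)=0$, $c(T)=a_\tau$, and $\dot c(s)=\sigma^2(T-s)^2$.

Fix $t'\in(t,T)$ and a partition of $[t,t']$. Write $s^-,s^+$ for the endpoints of the cell containing $s$. On each cell, first raise the variance from $c(s^-)$ to $c(s^+)$, and then advance time. By (17) and (18),
$$J(t',c(t'))=\frac{\sigma^2}2\int_t^{t'}(T-s)^2\Phi(s^-,c(s))\,ds+\frac1{2\sigma^2}\int_t^{t'}\big\|(1-\Pi_{s,c(s^+)})u_s^{c(s^+)}\big\|^2ds.$$
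Replace $u_s^{c(s^+)}$ by $\sigma^2(T-s)S_s$. By (12) and the bound following (17), this changes the square root of the right-hand side by at most $C\epsilon(\tau)$. By orthogonality, the new right-hand side is
$$\frac{\sigma^2}2\int_t^{t'}(T-s)^2\Big[\|S_s\|^2+\Phi(s^-,c(s))-\Phi(s,c(s^+))\Big]ds.$$
As the mesh tends to zero, the two $\Phi$ terms cancel by bounded convergence.

Finally, let $t'\uparrow T$. The remaining integral tends to $R(a_\tau)$. Also, $J(t',c(t'))\to J(T,a_\tau)$, by the monotonicity and separate continuity in (17) and (18). ∎

Next we show that the whole path reveals little more about $\xi$ than its terminal position does. If it revealed much more, resampling the shift would produce a cheaper admissible law.

**Proposition 4 (Resampling the Endpoint).** *For $0<a\le a_T$,*
$$0\le\sqrt{J(T,a)}-\sqrt{D(a)}\le C\sqrt a.$$

*Proof.* Write $J=J(T,a)$, $D=D(a)$, and $\hat Z=Z^a$. Let $\hat P$, $\hat u$, and $\hat W$ be the law, control, and Brownian motion of $\hat Z$ in its own filtration. The energies of $u^a$ and $\hat u$ are at most $C$. Since $\hat X_T=X_T+\sqrt a\,\xi$, data processing and (17) give $D\le J\le C$.

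Draw $\xi'$ from the conditional law of $\xi$ given $\hat X_T$, conditionally independently of $(\xi,\hat Z)$. Then $(\xi',\hat X_T)$ has the law of $(\xi,\hat X_T)$, and $\mathrm{MI}(\xi';\hat Z)=D$. The path $\hat Z-\sqrt a\,\xi'\psi$ has initial position $X_0$ and terminal position density $q_T$. Its law is therefore admissible.

Let $\eta$ be either $\xi$ or $\xi'$. Let $\eta_0$ be a standard Gaussian vector independent of $\hat Z$. We claim that
$$\big|\mathbb EM_{\sqrt a\eta\psi}(\hat Z)-\mathbb EM_{\sqrt a\eta_0\psi}(\hat Z)\big|\le C(\sqrt{aJ}+a). \tag{19}$$
Here we use a version of $M_{y\psi}$ that is jointly measurable in $y$ and the path. The law of $(\eta,\hat Z)$ has relative entropy at most $J$ with respect to that of $(\eta_0,\hat Z)$, so the choice of version is irrelevant.

The process $\delta^{y\psi}$ is bounded by $C|y|$ and is $C$-Lipschitz in $y$. Decompose
$$M_{y\psi}(\hat Z)=\mu_y+\ell_y-\frac12\int_0^T|\delta^{y\psi}_s|^2ds,$$
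where
$$\mu_y=\int_0^T\langle\delta_s^{y\psi},d\hat W_s\rangle,\qquad \ell_y=\frac1\sigma\int_0^T\langle\delta_s^{y\psi},\hat u_s\rangle ds+H(\hat Z)-H(\hat Z-y\psi).$$
We estimate the three contributions to (19).

- The quadratic term contributes at most $Ca$.
- The function $y\mapsto\ell_y$ has Lipschitz constant $C(1+\int_0^T|\hat u_s|ds)$, whose $L^2$ norm is at most $C$. Apply (7) conditionally on $\hat Z$, and then Cauchy–Schwarz. The contribution is at most $C\sqrt{aJ}$.
- We have $\mathbb E\mu_{\sqrt a\eta_0}=0$. When $\theta^2a$ is below a fixed constant, the exponential martingale bound gives
$$\mathbb Ee^{\pm\theta\mu_{\sqrt a\eta_0}}\le\mathbb Ee^{C\theta^2a|\eta_0|^2}\le e^{C'\theta^2a}.$$
By (E), $|\mathbb E\mu_{\sqrt a\eta}|\le J/\theta+C'\theta a$. Since $J\le C$, we may take $\theta$ to be a small fixed multiple of $\sqrt{J/a}$, or let $\theta\downarrow0$ if $J=0$. The contribution is at most $C\sqrt{aJ}$.

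This proves (19), including integrability of its terms.

Now apply (10) to the conditional law of $\hat Z$ given $\eta$, and average:
$$\mathbb E\,\mathcal K\big(\mathrm{Law}(\hat Z-\sqrt a\,\eta\psi\mid\eta)\big)=\mathcal K(\hat P)+\mathrm{MI}(\eta;\hat Z)-\mathbb EM_{\sqrt a\eta\psi}(\hat Z).$$
For $\eta=\xi$, the left-hand side equals $\mathcal K(P^\star)$. For $\eta=\xi'$, it is at least $\mathcal K(P^\star)$, by convexity and Proposition 1. Subtracting and using (19), we find
$$J-D\le C(\sqrt{aJ}+a).$$
If $J\le a$, the proposition is immediate. Otherwise, $\sqrt J-\sqrt D\le(J-D)/\sqrt J\le C\sqrt a$. ∎

**Theorem 2 (Terminal Energy Law).** *Every bridge satisfies, for $0<\tau\le T/2$,*
$$\Big|\sqrt{\mathcal E(\tau)}-\sqrt{D(\sigma^2\tau^3/3)}\Big|\le C\Big(\tau^{3/2}+\tau\sqrt{\mathcal E(\tau)}\Big). \tag{20}$$
*If $q_T$ has infinite Fisher information, that is, $I(0+)=\infty$, then $\mathcal E(\tau)/D(\sigma^2\tau^3/3)\to1$ as $\tau\downarrow0$.*

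*Proof.* Combine (16) with Propositions 3 and 4. If $I(0+)=\infty$, then $D(a)/a\to\infty$, so the error is of lower order. ∎

For such targets, the leading term does not depend on the interaction, the initial data, or the choice of minimizer. The error $\tau^{3/2}$ cannot be removed. When no control is needed, $\mathcal E=0$, whereas $D(a)\ge aI(1)/2>0$ for $0<a\le1$.

**Theorem 3 (The One-Third Threshold).** *For every bridge, the following hold as $\tau=T-t\downarrow0$ and $r\downarrow0$.*

*(a) The functions $\|u_t\|^2$ and $\sigma^4\tau^2I(a_\tau)$ have the same upper limit and the same lower limit in $[0,\infty]$.*

*(b) $\|u_t\|\to0$ if and only if $m(r)=o(r^{1/3})$.*

*(c) For $0<\alpha\le1$, $\|u_t\|=O(\tau^{(3\alpha-1)/2})$ if and only if $m(r)=O(r^\alpha)$.*

*(d) If $0<\alpha<1$ and $m(r)\asymp r^\alpha$, then $\|u_t\|\asymp\tau^{(3\alpha-1)/2}$.*

*Proof.* We first relate $I$, $D$, and $m$ by
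$$aI(a)\le C\,m(\sqrt a)^2,\qquad m(\sqrt a)\le3\sqrt{D(a)}. \tag{21}$$

Put $q_\pm=q_T(x\pm\sqrt a\,\xi)$. Then $\nabla q^a(x)=\mathbb E[\xi(q_+-q_-)]/(2\sqrt a)$ and $\mathbb E(\sqrt{q_+}+\sqrt{q_-})^2\le4q^a(x)$. Cauchy–Schwarz and integration in $x$ give
$$aI(a)\le\mathbb E\big[|\xi|^2m(2\sqrt a|\xi|)^2\big].$$
The first inequality in (21) follows from $m(\theta r)\le(1+\theta)m(r)$.

For the second, note that $D(a)=\mathbb E\,\mathrm{KL}(q_T(\cdot-\sqrt a\,\xi),q^a)$ and $\mathrm{KL}(p,q)\ge\int(\sqrt p-\sqrt q)^2$. Some translate of $\sqrt{q_T}$ thus lies within $\sqrt{D(a)}$ of $\sqrt{q^a}$ in $L^2(dx)$. The gradient of $\sqrt{q^a}$ has norm $\sqrt{I(a)}/2$. Therefore $m(\sqrt a)\le2\sqrt{D(a)}+\sqrt{aI(a)}/2$, and monotonicity gives $aI(a)\le2D(a)$.

By (3) and (21), for $0<\alpha\le1$,
$$m(r)=O(r^\alpha)\iff I(a)=O(a^{\alpha-1})\iff D(a)=O(a^\alpha). \tag{22}$$
The same equivalences hold with $o$ in place of $O$.

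(a) By (16) and (20), $R(a_\tau)-D(a_\tau)=o(\tau)$. For fixed $\Lambda>1$, monotonicity gives
$$(\Lambda-1)a\,\Sigma(\Lambda a)\le2R(\Lambda a)-2R(a)\le(\Lambda-1)aI(a)+o(a^{1/3}).$$
The resulting bound also holds with $\Sigma$ and $I$ exchanged. Let $a\downarrow0$ and then $\Lambda\downarrow1$. It follows that $a^{2/3}\Sigma(a)$ and $a^{2/3}I(a)$ have the same upper and lower limits. Since $a_\tau^{2/3}$ is proportional to $\tau^2$, (12) proves (a).

(b) By (a), $\|u_t\|\to0$ exactly when $I(a)=o(a^{-2/3})$. Apply the little-$o$ form of (22).

(c) By (16), (20), and (22), the conditions $m(r)=O(r^\alpha)$, $\mathcal E(\tau)=O(\tau^{3\alpha})$, and $R(a)=O(a^\alpha)$ are equivalent. They imply $\Sigma(a)\le2R(a)/a=O(a^{\alpha-1})$, and (12) then bounds $\|u_t\|$. Conversely, integrating the bound on $\|u_t\|^2$ gives $\mathcal E(\tau)=O(\tau^{3\alpha})$.

(d) By (21), $D(a)\asymp a^\alpha$. Since $\alpha<1$, also $R(a)\asymp a^\alpha$. For a large fixed $\Lambda$,
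$$(\Lambda-1)a\,\Sigma(a)\ge2R(\Lambda a)-2R(a)\asymp a^\alpha.$$
Thus $\Sigma(a)\asymp a^{\alpha-1}$, and the error in (12) is of lower order. ∎

Part (c) with $\alpha=1$ gives linear decay for targets with finite Fisher information. By Theorem 1, further smoothness brings no gain.

## V. EXAMPLES

We first check that bridges exist for our examples. The argument is the usual direct method, as in [6].

**Proposition 5 (Existence).** *Suppose that $\int e^{\varepsilon|z|^2}d\gamma_0<\infty$ for some $\varepsilon>0$, that $q_0$ has finite relative entropy with respect to the position marginal of $\gamma_0$, and that $q_T$ is bounded with finite second moment. Then a bridge exists.*

*Proof.* Let $\Gamma^0$ be the prior with $\Psi=0$. Draw $Z_0$ from $p_0=q_0(x)\,dx\,\gamma_0(dv\mid x)$, and draw $X_T\sim q_T$ independently. Complete the path using the conditional law of $\Gamma^0$. The resulting law has relative entropy
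$$\mathrm{KL}(p_0,\gamma_0)+\mathbb E_{p_0}\mathrm{KL}\big(q_T,\mathcal N(X_0+TV_0,a_TI_d)\big)<\infty$$
with respect to $\Gamma^0$. It has finite second moment by (E). It has finite cost by (G) and the linear growth of $\Psi$.

Along a minimizing sequence $P_n$, (E) bounds the initial second moments. Gronwall's inequality then bounds $\mathbb E_{P_n}\sup_t|Z_t|^2$, and (G) bounds $\mathrm{KL}(P_n,\Gamma^0)$. A subsequence therefore converges weakly, and in the 1-Wasserstein distance, to an admissible law $P$. The drifts converge uniformly, so $\Gamma(P_n)\to\Gamma(P)$ weakly. Joint lower semicontinuity of relative entropy completes the proof. ∎

### A. Assembly in an Interval

Let $d=1$, and let $q_T$ be uniform on $[0,1]$. With $N$ the standard normal distribution function,
$$q^a(x)=N(x/\sqrt a)-N((x-1)/\sqrt a).$$
Rescaling at the two edges gives $I(a)\sim2c_0/\sqrt a$, where $c_0=\int_{\mathbb R}(N')^2/N$. By (16) and Theorem 2, $R(a)\sim D(a)\sim2c_0\sqrt a$. Since $\Sigma$ is monotone, $\Sigma(a)\sim2c_0/\sqrt a$. Thus (12) yields
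$$\|u_t\|^2\sim2\sqrt3\,c_0\,\sigma^3\sqrt{T-t}.$$
The control switches off like $(T-t)^{1/4}$, with the same constant for every Lipschitz interaction and every bridge.

### B. A Control That Does Not Switch Off

A failure of mean-square convergence could be caused by a vanishing fraction of the agents. To exclude this in our example, we identify the control to leading order.

**Proposition 6 (Terminal Feedback Law).** *Let $q_T(x)\propto e^{-|x|^2/2}w(x)$, where $w$ is $\alpha$-Hölder, $0<\alpha<1$, and lies between two positive constants. Define*
$$\bar u_t(x,v)=\sigma^2\tau\,\nabla\log w^{a_\tau}(x+\tau v).$$
*Then $\sup|\bar u_t|=O(\tau^{(3\alpha-1)/2})$, and every bridge satisfies*
$$\int_{T-\tau}^T\|u_s-\bar u_s(Z_s)\|^2ds=o(\tau^{3\alpha}).$$

*Proof.* Here $m(r)=O(r^\alpha)$. By the proof of Theorem 3(c), $\mathcal E(\tau)=O(\tau^{3\alpha})$ and $\Sigma(a)=O(a^{\alpha-1})$.

Fix $t$ near $T$, and put
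$$a=a_\tau,\qquad r=\sqrt a\asymp\tau^{3/2},\qquad g_a=\nabla\log w^a,\qquad Y_s=X_s+(T-s)V_s.$$
Hölder continuity gives $\sup|\nabla^jw^a|=O(r^{\alpha-j})$ for $j\ge1$. Hence $\sup|\nabla^jg_a|=O(r^{\alpha-1-j})$ for $j\ge0$, which proves the bound on $\bar u_t$. The heat equation also gives $\sup|\partial_ag_a|=O(r^{\alpha-3})$. Completing the square in the convolution that defines $q^a$, we find
$$\nabla\log q^a(y)=\frac{-y+g_{a/(1+a)}(y/(1+a))}{1+a}=g_a(y)+O(1+|y|).$$

Let $f=2\nabla\cdot g_a+|g_a|^2$. Then $\sup|f|=O(r^{\alpha-2})$ and $\sup|\nabla f|=O(r^{\alpha-3})$. By (11) and ordinary integration by parts, respectively,
$$\|S_t-g_a(Y_t)\|^2=\Sigma(a)+\mathbb Ef(Y_t),\qquad\int fq^a\,dx=-I(a)+O(1). \tag{23}$$

To compare the two averages of $f$, put $f_s=f^{c(s)}$ with $c(s)=a-a_{T-s}$. By (11), $\mathbb E\Delta f_s(Y_s)=-\mathbb E\langle S_s,\nabla f_s(Y_s)\rangle$. Since $dY_s=(T-s)\,dV_s$, Itô's formula gives
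$$\int fq^a\,dx-\mathbb Ef(Y_t)=\int_t^T(T-s)\,\mathbb E\big\langle b_s(Z_s)+u_s-\sigma^2(T-s)S_s,\ \nabla f_s(Y_s)\big\rangle ds.$$
By (12), the term $u_s-\sigma^2(T-s)S_s$ contributes
$$O\big(\tau^2(\tau+\tau^{1/2}r^\alpha)r^{\alpha-3}\big)=O(r^{\alpha-1}+\tau r^{2\alpha-2}).$$
For the drift term, apply (11) to the components of $f_s(Y_s)b_s(Z_s)$, after approximating $b_s$ by bounded smooth $L$-Lipschitz functions. This gives
$$|\mathbb E\langle b_s(Z_s),\nabla f_s(Y_s)\rangle|\le\sup|f|\,\big(Ld+\|b_s(Z_s)\|\,\|S_s\|\big).$$
The drift term thus contributes $O(\tau^2r^{2\alpha-3})=O(\tau^{1/2}r^{2\alpha-2})$.

Both contributions are $o(a^{\alpha-1})$, so (23) becomes
$$\|S_t-g_a(Y_t)\|^2=\Sigma(a)-I(a)+o(a^{\alpha-1}).$$
Integrate in $a$. By (16) and (20), $R(a)-D(a)=o(a^\alpha)$. Therefore
$$\int_{T-\tau}^T\|\sigma^2(T-s)S_s-\bar u_s(Z_s)\|^2ds=o(\tau^{3\alpha}),$$
and (12) completes the proof. ∎

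The feedback $\bar u$ does not involve $\Psi$, $q_0$, or $\gamma_0$. Each agent extrapolates its position to time $T$ and follows the smoothed score of the rough factor $w$.

**Theorem 4 (Counterexamples).** *Fix any $d,\sigma,T$ and any globally Lipschitz $\Psi$. Let $\gamma_0$ and $q_0$ be standard Gaussian. For $0<\alpha<1$, consider the positive $\alpha$-Hölder density*
$$q_T(x)\propto e^{-|x|^2/2}\Big(1+\sum_{n\ge0}2^{-n\alpha}\big(1+\cos(2^nx_1)\big)\Big)^2.$$
*A bridge exists. For every bridge, as $t\uparrow T$,*
$$\|u_t\|\asymp(T-t)^{(3\alpha-1)/2},$$
*and $(T-t)^{(1-3\alpha)/2}u_t$ does not tend to zero in probability. In particular, $u_t$ does not tend to zero in probability when $\alpha\le1/3$, and $\|u_t\|\to\infty$ when $\alpha<1/3$.*

*Proof.* Existence follows from Proposition 5. Write $\sqrt w$ for the expression in the large parentheses. It is bounded and at least $1$. Splitting its increment by $y$ at $2^n\approx1/|y|$ shows that it is $\alpha$-Hölder. Hence $m(r)=O(r^\alpha)$.

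Translation by $\pi2^{-n}$ in $x_1$ reverses the sign of the $n$th cosine. By Parseval's identity, the increment of $\sqrt w$ has $L^2([0,2\pi]^d)$ norm at least a constant times $2^{-n\alpha}$. On this cube, the Gaussian factor is bounded below and changes by $O(2^{-n})$. Therefore $m(r)\asymp r^\alpha$, and Theorem 3(d) gives the rate.

We have pointwise
$$|u_s|\le|u_s-\bar u_s(Z_s)|+\min\{|u_s|,\ \sup|\bar u_s|\}.$$
Suppose that $(T-s)^{(1-3\alpha)/2}u_s\to0$ in probability. By Proposition 6 and bounded convergence, the last term has second moment $o((T-s)^{3\alpha-1})$. The integral estimate in Proposition 6 then gives $\mathcal E(\tau)=o(\tau^{3\alpha})$. This contradicts the rate just proved. ∎

These examples do not contradict [1], where regularity is assumed. They show that the assumption cannot be dropped, even for positive Hölder targets and arbitrarily weak, smooth interactions.

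## VI. CONCLUDING REMARKS

The terminal condition of [1] has two sharp limits. As a mean-square limit, it holds exactly when $\sqrt{q_T}$ has $L^2$ modulus $o(r^{1/3})$. The decay is never faster than linear unless the control is identically zero. Between these limits, the power-law rate is set by the smoothness of the target alone.

We have not characterized convergence in probability for general targets. Our proofs also use the global Lipschitz hypothesis of [1], so they do not cover the untruncated Cucker–Smale kernel with a nonconstant weight. A further question is whether the same threshold governs continuity of the control at the intermediate snapshots of a multi-marginal bridge.
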